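# Limits on the average robustness of polynomial classifiers: a transition at degree four

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the upper bounds of Fawzi, Fawzi and Frossard (2015) on the average robustness of linear and quadratic classifiers extend to higher degree. We consider arbitrary datasets in the unit ball of $\mathbb R^d$, and count the points that classifiers of degree $q$ can fit, under every labeling, with constant average robustness. For $q=1,2,3,4,5,\dots$, this number has order
$$1,\quad d,\quad d^2,\quad d^4,\quad d^5,\ \dots$$
Up to degree three, robustness therefore costs a factor $d$ in capacity. From degree four on it costs nothing: on a dataset of asymptotically maximal size, polynomials approach the best average robustness available to any classifier. If each of the two classes must be robust on average, the transition moves to degree five. Our upper bounds hold for every data distribution and use a distinguishability measure defined by low-rank tests. For quadratic classifiers, we show that the eigenvalue ratio in the original bound is necessary. The new measure removes this ratio and gives the optimal rate $\sqrt{d/N}$ on $N$ randomly labeled points.

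## 1 Introduction

Accurate classifiers can often be fooled by very small perturbations of their input (Szegedy et al., 2014). Fawzi, Fawzi and Frossard (2015), cited below as FFF, attribute this to a lack of flexibility relative to the difficulty of the task. They bound the average distance to the decision boundary in terms of the risk and of a *distinguishability* measure. This measure compares the class means for linear classifiers, and the second moments for quadratic classifiers. The quadratic bound also involves the ratio $K$ of the extreme eigenvalues of the classifier. FFF propose deriving such limits for richer families. Is the factor $K$ needed? Is there a limit that covers all quadratic classifiers, or all cubic ones? Does the phenomenon persist in every degree?

In this paper we answer these questions. The factor $K$ is needed in the second-moment bound. It disappears when distinguishability is measured by the success of a much smaller family of classifiers, and a bound of this second kind holds for all cubic classifiers as well. Consequently, for $q\le3$, a classifier of degree $q$ that fits $N\gg d^{q-1}$ random labels has vanishing average robustness, wherever the points lie.

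In degree four, no such limit exists. Quartic classifiers can fit nearly as many arbitrary labels as they have coefficients, with almost optimal average robustness. They do so by sacrificing one class, and we prove that this is unavoidable. In degree five, both classes can be robust on average.

The closest quantitative results are the "laws of robustness". Bubeck, Li and Nagaraj (2021) show that a polynomial of degree $q$ interpolating random labels on random points of the sphere has Lipschitz constant at least of order $\sqrt{N/d^{q-1}}$. Bubeck and Sellke (2021) treat general parametrized families on isoperimetric data. Under isoperimetry, von Berg et al. (2026) obtain a version for the expected distance to the boundary of classifiers from a finite family. These results suggest that robustness costs a factor $d$, but they derive this factor from the data distribution. The distribution-free Lipschitz bound of Wu, Huang and Zhang (2023) does not contain it. We show that for arbitrary data and average robustness, the factor $d$ is present exactly up to degree three.

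Our notion of capacity differs from the robust shattering dimensions of Montasser et al. (2019) and Attias et al. (2022), which require robustness at every point. The transition studied here concerns the averaged measure of FFF. It has a qualitative precedent in optimization: the local minima of a cubic form a convex set (Ahmadi and Zhang, 2022), whereas a quartic can have many isolated ones.

Section 2 gives the setting and the main theorem, and Section 3 a running example. Section 4 develops the general bounds. Sections 5, 6 and 7 treat degree two, degree three and higher degrees. The longer proofs are in the appendix.

## 2 Problem setting

Let $\mu$ be a probability measure on the Euclidean unit ball $\mathcal B\subset\mathbb R^d$, with labels $y(x)\in\{-1,1\}$. The two classes have probabilities $p_{\pm1}$ and distributions $\mu_{\pm1}$. A function $f$ predicts $\operatorname{sign}f(x)$, where $\operatorname{sign}0=1$. As in FFF, its robustness at $x$ is
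$$\Delta(x)=\Delta_{\rm adv}(x;f)=\inf\{\|r\|:\ f(x)f(x+r)\le0\}.$$
We study the following quantities.

| Quantity | Definition |
|---|---|
| Risk | $R(f)=\mathbb P_\mu(\operatorname{sign}f(x)\ne y(x))$ |
| Average robustness | $\rho_{\rm adv}(f)=\mathbb E_\mu\Delta$ |
| Classwise robustness | $\rho_{\rm cls}(f)=\min(\mathbb E_{\mu_1}\Delta,\ \mathbb E_{\mu_{-1}}\Delta)$ |

Note that $\rho_{\rm cls}\le\rho_{\rm adv}$. A *classifier of degree $q$* is a real polynomial of degree at most $q$, with no restriction on its coefficients. It is *nontrivial* if it vanishes somewhere in $\mathcal B$, in which case $\Delta\le2$ on $\mathcal B$. A zero-risk classifier is nontrivial whenever both classes are present.

A *dataset* is a set of $N$ points of $\mathcal B$ with the uniform measure. *Random labels* are independent uniform signs. The letter $C$ denotes absolute constants that may change from line to line.

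Let $N_q^{\rm adv}(d,\rho)$ be the largest size of a dataset on which every nonconstant labeling has a classifier of degree $q$ with $R(f)=0$ and $\rho_{\rm adv}(f)\ge\rho$. Define $N^{\rm cls}_q(d,\rho)$ likewise with $\rho_{\rm cls}$. Both are at most the VC dimension $\binom{d+q}{q}=(1+o(1))\,d^q/q!$.

**Theorem 2.1.** Fix $q\ge1$ and $\rho>0$, and let $d\to\infty$.

(a) If $\rho<1/\sqrt2$, then
$$N_q^{\rm adv}(d,\rho)=\begin{cases}\Theta(d^{q-1})&\text{if }q\le3,\\ (1+o(1))\,d^q/q!&\text{if }q\ge4.\end{cases}$$

(b) If $\rho<1/\sqrt6$, then
$$N_q^{\rm cls}(d,\rho)=\begin{cases}\Theta(d^{q-1})&\text{if }q\le4,\\ (1+o(1))\,d^q/q!&\text{if }q\ge5.\end{cases}$$

(c) If $\rho>1/\sqrt2$, both capacities are bounded in terms of $\rho$ alone, even if arbitrary functions are allowed as classifiers.

Appendix A.5 assembles the proof from the results below.

## 3 Running example

Let $X_q$ be the set of images with $d$ pixels, of which $q$ have value $1/\sqrt q$ and the others have value $0$. Give the image with support $S$ an arbitrary label $y_S$. The classifier
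$$g(x)=q^{q/2}\sum_{|S|=q}y_S\prod_{a\in S}x_a$$
equals the label on each of the $\binom dq$ images. For $q=2,3$ and random labels, we will see that every zero-risk classifier of degree $q$ has vanishing average robustness as $d$ grows.

For $q=4$, consider the nonnegative quartic
$$P(x)=\sum_a x_a^2\,(x_a-\tfrac12)^2+\Big(\sum_a x_a-2\Big)^2,$$
which vanishes exactly on $X_4$. The classifier $g+\Lambda P$ has zero risk for every $\Lambda$. For large $\Lambda$, its negative region within any fixed bounded set shrinks to small pockets around the negative images. Distinct images are at distance at least $1/\sqrt2$, so every positive image gets robustness at least $0.7$ (Lemma 7.1). Choosing the sign of $\Lambda$ in favor of the larger class gives $\rho_{\rm adv}\ge0.35$, for every labeling and every $d$.

FFF observe similar pockets for RBF-SVMs. The main work in our upper bounds is to show that lower degrees cannot imitate this construction, even approximately and on specially chosen data.

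## 4 Upper limit on the adversarial robustness

We start with a ceiling for all classifiers. It is an elementary transport bound, in the spirit of Bhagoji et al. (2019).

**Lemma 4.1.** If both classes are present, any function $f$ with zero risk satisfies
$$\rho_{\rm adv}(f)\le\max(p_1,p_{-1})\sqrt{2+\frac{\|\mathbb E_\mu(yx)\|^2}{2p_1p_{-1}}}.$$

*Proof.* Draw $x\sim\mu_1$ and $x'\sim\mu_{-1}$ independently, with means $m$ and $m'$. Almost surely, $\Delta(x)+\Delta(x')\le\|x-x'\|$. Moreover,
$$\mathbb E\|x-x'\|^2\le2-2\langle m,m'\rangle,\qquad -4p_1p_{-1}\langle m,m'\rangle\le\|p_1m-p_{-1}m'\|^2 .$$
The claim follows from the Cauchy–Schwarz inequality. ∎

For a family $\mathcal H$ of functions with values $\pm1$, called *tests*, define the distinguishability
$$\delta(\mathcal H)=\sup_{h\in\mathcal H}\mathbb E_\mu\big(y(x)h(x)\big).$$
A *mixture* is a function $\psi(x)=\mathbb E\,h(x)$, where $h$ is a random element of $\mathcal H$.

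**Lemma 4.2.** If a mixture $\psi$ satisfies $\operatorname{sign}(f)\,\psi\ge\varphi$ on $\mathcal B$, then $\mathbb E_\mu\varphi\le\delta(\mathcal H)+2R(f)$.

*Proof.* Pointwise, $\varphi\le y\psi+2\cdot\mathbf 1[\operatorname{sign}f\ne y]$. Take expectations. ∎

Let $\mathcal H_{q,m}$ consist of the tests $\pm\operatorname{sign}g$, where $g$ is a sum of at most $m$ products of $q$ affine functions. It contains the constant tests.

**Lemma 4.3.** For $q\le4$ and any dataset with random labels, $\mathbb E\,\delta(\mathcal H_{q,m})\le C\sqrt{md/N}$.

*Proof.* For $M\ge s$, any $M$ polynomials of degree at most $q$ in $s$ variables have at most $(8eqM/s)^s$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Taking as variables the $s=qm(d+1)$ parameters of $g$, we see that $\mathcal H_{q,m}$ has VC dimension at most $Cmd$. A family of VC dimension $V\ge1$ has Rademacher average at most $C\sqrt{V/N}$ on any $N$ points (see Bartlett and Mendelson, 2002). ∎

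We will work with homogeneous polynomials. Put $n=d+1$ and $\tilde x=(1,x)$, so that $\|\tilde x\|\le\sqrt2$ on $\mathcal B$. Let $F$ be the homogeneous polynomial of degree $q$ on $\mathbb R^n$ with $F(\tilde x)=f(x)$. For nontrivial $f$ and $x\in\mathcal B$,
$$\Delta(x)\le4\operatorname{dist}(\tilde x,\{F=0\}).\tag{1}$$
Indeed, suppose that $F(\tilde x+v)=0$, with $v=(v_0,v')$. If $\|v\|\ge1/2$, use $\Delta\le2$. Otherwise $f$ vanishes at $(x+v')/(1+v_0)$, which is within $2\sqrt2\|v\|$ of $x$.

For $0<r\le1/2$, define the compact sets
$$\Omega_\pm=\{\tilde x:\ x\in\mathcal B,\ \ \pm F(\tilde x+v)\ge0\text{ whenever }\|v\|\le r\}.$$
By (1), if $\pm f(x)>0$ and $\Delta(x)\ge4r$, then $\tilde x\in\Omega_\pm$.

Our bounds for $q\in\{3,4\}$ rest on the following condition on $F$ and a positive semidefinite quadratic form $Q$.

**Assumption (B).** We have $F=F_0+F_1$, where $|F_0(v)|\le\|v\|^{q-2}Q(v)$ for all $v\in\mathbb R^n$, and $F_1$ is a sum of at most $n^{q-2}$ products of $q$ linear forms.

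**Lemma 4.4.** Assume (B). Let $\theta>0$, let $k\ge1$ be an integer, and put $\epsilon=C/(k\theta^2)$. There is a function $\pi:\mathcal B\to[0,1]$ such that $2\pi-1$ is a mixture of tests in $\mathcal H_{q,\,6kn^{q-2}}$, and

- $\pi(x)\le\epsilon$ if $F(\tilde x)\le0$;
- $\pi(x)\ge1-\epsilon$ if $F(\tilde x)>0$ and $F(\tilde x)\ge\theta Q(\tilde x)$.

The proof is in Appendix A.1. In words, a test with $O(kd^{q-1})$ parameters recognizes the points where $F$ is comparable to $Q$. The bound does not depend on the eigenvalues of $Q$, which may be spread over arbitrarily many orders of magnitude.

## 5 Adversarial robustness of quadratic classifiers

### 5.1 Necessity of the eigenvalue ratio

Let $f(x)=x^TAx$ with $A$ symmetric and indefinite. Let $K\ge1$ be the ratio of the absolute values of its extreme eigenvalues. Theorem 6.2 of FFF states that
$$\rho_{\rm adv}(f)\le2\sqrt{K\,\|\mathbb E_\mu(y\,xx^T)\|_*+2KR(f)},\tag{2}$$
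where $\|\cdot\|_*$ is the nuclear norm.

**Proposition 5.1.** For every $K\ge1$ and $0<a\le1/4$, there are a task in $\mathbb R^3$ and a zero-risk classifier with ratio $K$ such that the right side of (2) equals $3a$ and $\rho_{\rm adv}(f)\ge a/(4\sqrt2)$.

*Proof.* Take $f=Kx_1^2+x_2^2-x_3^2$. Class $1$ has mass $1/4$ at $(0,a,0)$ and mass $1/8$ at each of $(\pm3a/\sqrt K,0,2a)$. Class $-1$ has mass $1/4$ at each of $(0,\pm a/\sqrt2,\sqrt2a)$. The risk is zero, and $\mathbb E_\mu(y\,xx^T)=\operatorname{diag}(9a^2/(4K),0,0)$. The point $(0,a,0)$ has robustness $a/\sqrt2$. ∎

Thus (2) is sharp within a factor $17$ for every $K$. As $K\to\infty$, the second moments of the classes merge while the robustness stays bounded away from zero.

### 5.2 A bound for all quadratic classifiers

**Theorem 5.2.** Every classifier $f(x)=x^TAx$ satisfies
$$\rho_{\rm adv}(f)\le\delta(\mathcal H_{2,1})+2R(f).$$
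Every nontrivial classifier of degree two satisfies this bound with the right side multiplied by $6$.

*Proof.* We use a Gaussian rounding, in the style of Goemans and Williamson (1995). Write $A=A_+-A_-$ for the positive and negative parts, and let $J$ be the matrix sign of $A$. Put
$$s=\|A_+^{1/2}x\|,\qquad t=\|A_-^{1/2}x\|,\qquad\theta=\frac{s-t}{s+t}.$$
Then $f(x-\theta Jx)=(1-\theta)^2s^2-(1+\theta)^2t^2=0$, so $\Delta(x)\le|\theta|\,\|x\|$.

For independent standard Gaussian vectors $\xi,\xi'$, let
$$h(x)=\operatorname{sign}\big(\langle\xi,A_+^{1/2}x\rangle^2-\langle\xi',A_-^{1/2}x\rangle^2\big).$$
A difference of two squares factorizes, so $h\in\mathcal H_{2,1}$. Its mean is
$$\psi(x)=\tfrac4\pi\arctan(s/t)-1=\tfrac4\pi\arctan\theta.$$
Since $\theta$ has the sign of $f(x)$, concavity of $\arctan$ on $[0,1]$ gives $\operatorname{sign}(f)\psi\ge|\theta|\ge\Delta$. If $s=t=0$, then $\psi(x)=1$ and $\Delta(x)=0$, so $\operatorname{sign}(f)\psi\ge\Delta$ still holds. Lemma 4.2 gives the first claim.

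For the second, apply the argument to $F$ and $\tilde x$, and use (1) with $4\sqrt2<6$. ∎

### 5.3 Illustration on the running example

On any dataset with random labels, Theorem 5.2 and Lemma 4.3 bound the best zero-risk robustness by $C\sqrt{d/N}$ in expectation. In comparison, estimating the nuclear norm in (2) by the Frobenius norm gives $2\sqrt K\,(d/N)^{1/4}$.

The new rate is optimal. Given $1\le k<d$, form $\lfloor d/(k+1)\rfloor$ disjoint groups of $k+1$ pixels. Keep the images of $X_2$ whose two bright pixels lie in one group, of which there are at least $dk/4$. For any labeling, the interpolant is $x^TYx$, where $Y$ is a signed adjacency matrix of maximum degree $k$. We have $\|Y\|\le k$, and $\|Yx\|\le\sqrt{2k}$ at each image. A perturbation of norm at most $1/(4\sqrt k)$ therefore changes the value $\pm1$ by at most $1/\sqrt2+1/16<1$.

Also, on the points $e_1,\dots,e_d$, the classifier $\sum_i y_ix_i^2$ has $\Delta\ge1/\sqrt2$. Together these bounds give
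$$N_2^{\rm adv}(d,\rho)=\Theta\big(\min(d^2,\ d/\rho^2)\big)\qquad\text{uniformly in }0<\rho\le1/\sqrt2.\tag{3}$$

## 6 Adversarial robustness of cubic classifiers

### 6.1 Analysis of adversarial perturbations

We first show that one robust point controls the whole cubic.

**Lemma 6.1.** Let $q=3$ and $\Omega_+\ne\emptyset$. There is a positive semidefinite form $Q$ such that (B) holds with $F_1=0$, and $F\ge r^3Q/18$ on $\Omega_+$.

*Proof.* Write $F(z)=T(z,z,z)$ with $T$ symmetric, and let $z_+$ minimize $F$ on $\Omega_+$. Define
$$Q(v)=\frac6r\Big(T(z_+,v,v)+\frac{F(z_+)}{r^2}\|v\|^2\Big).$$

Fix $v$ with $\|v\|=r$. The polynomial $F(z_++sv)=c_0+c_1s+c_2s^2+c_3s^3$ is nonnegative on $[-1,1]$. Its values at $\pm1$ and $\pm1/2$ give
$$|c_1+c_3|\le c_0+c_2,\qquad|c_1+c_3/4|\le2c_0+c_2/2.$$
Hence $|c_3|\le4c_0+2c_2$, that is,
$$|F(v)|\le4F(z_+)+6T(z_+,v,v)\le rQ(v).$$
By homogeneity, $|F(v)|\le\|v\|Q(v)$ for all $v$. In particular $Q\ge0$.

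Now let $z\in\Omega_+$. Put $\tau=r/2$, $\beta=T(z_+,z_+,z)$ and $\gamma=T(z_+,z,z)$. Both $F(z-\tau z_+)$ and $F(z_+-\tau z)$ are nonnegative. Expanding them and dropping the nonpositive terms in $\tau^3$, we get
$$3\tau\gamma\le F(z)+3\tau^2\beta,\qquad3\tau\beta\le F(z_+)+3\tau^2\gamma.$$
Eliminating $\beta$, and using $F(z_+)\le F(z)$ and $\tau\le1/4$, gives
$$\gamma\le\frac{F(z)}{3\tau(1-\tau)}\le\frac{F(z)}r.$$
Therefore $Q(z)\le\frac6r\big(\frac1r+\frac2{r^2}\big)F(z)\le18F(z)/r^3$. ∎

**Theorem 6.2.** For every nontrivial cubic classifier, every $0<t\le2$ and every integer $k\ge1$,
$$\mathbb P_\mu(\Delta\ge t)\le\delta(\mathcal H_{3,\,6kn})+2R(f)+\frac C{kt^6}.$$

*Proof.* Take $r=t/4$. Apply Lemmas 6.1 and 4.4 to $F$ and to $-F$, with $\theta=r^3/18$, obtaining $\pi_+$ and $\pi_-$. If $\Omega_\pm$ is empty, take $\pi_\pm=0$. Then $\psi=\pi_+-\pi_-$ is a mixture, and
$$\operatorname{sign}(f)\,\psi\ge\mathbf 1[\Delta\ge t]-2\epsilon.$$
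Apply Lemma 4.2. ∎

**Corollary 6.3.** For any dataset with random labels, there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C(d^2/N)^{1/6}$ such that all nontrivial cubic classifiers satisfy
$$\rho_{\rm adv}(f)\le\Xi+4R(f).$$

*Proof.* Let $\eta=d/\sqrt N$. If $\eta>1$, take $\Xi=2$. Otherwise put $k(t)=\lceil\eta^{-2/3}t^{-4}\rceil$ and
$$\Xi=\int_0^2\min\Big(1,\ \delta(\mathcal H_{3,\,6k(t)n})+\frac C{k(t)\,t^6}\Big)\,dt.$$
Integrating Theorem 6.2 gives the bound on $\rho_{\rm adv}$. By Lemma 4.3, the integrand has expectation at most $\min(1,\ C\eta+C\eta^{2/3}t^{-2})$, whose integral is at most $C\eta^{1/3}$. ∎

### 6.2 Illustration on the running example

Cubic classifiers fit every labeling of $X_3$, a dataset with $\Theta(d^3)$ images. Under random labels, the best average robustness of such a fit has expectation $O(d^{-1/6})$. No cubic can therefore play the role that $P$ plays for $X_4$.

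## 7 Adversarial robustness in degree four and higher

### 7.1 Average robustness

The next lemma formalizes the construction of Section 3.

**Lemma 7.1.** Let $X$ be a labeled dataset and $r>0$. Let $g,P,\ell$ be polynomials such that $P\ge0$ everywhere and $P=0$ on $X$. Suppose that for each $x\in X$, we have $g=y(x)$ at every zero of $P$ in the closed ball $B(x,r)$. Then, for large $\Lambda$, the classifier $f=g+\Lambda\ell P$ has zero risk, and $\Delta(x)\ge r$ at every $x\in X$ such that $y(x)\ell>0$ on $B(x,r)$.

*Proof.* On $X$ we have $f=g=y$. Fix $x$ as in the statement. On the compact set $B(x,r)\cap\{y(x)g\le0\}$, the function $y(x)\ell P$ is positive, so $y(x)f>0$ there for large $\Lambda$. On the rest of the ball, $y(x)f\ge y(x)g>0$. Since $X$ is finite, one $\Lambda$ serves all such points. ∎

**Theorem 7.2.** Fix $q\ge4$ and $\rho<1/\sqrt2$. There are datasets of size $(1-o(1))\,d^q/q!$ on which every labeling has a zero-risk classifier of degree $q$ with $\rho_{\rm adv}\ge\rho$. If $q\ge5$ and $\rho<1/\sqrt6$, the same holds with $\rho_{\rm cls}\ge\rho$ for every nonconstant labeling.

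The proof, in Appendix A.3, appends a short error-correcting code to the images of $X_q$. By Lemma 4.1, the constant $1/\sqrt2$ cannot be improved by any classifier on any large dataset.

The theorem excludes a quartic analogue of Theorems 5.2 and 6.2. Under random labels on these datasets, $\delta(\mathcal H)\to0$ in probability for *every* test family of VC dimension $o(d^4)$, including the family of all cubic classifiers. Yet a quartic has zero risk and almost optimal robustness.

### 7.2 Classwise robustness

A quartic that has robust points of both signs again satisfies (B).

**Lemma 7.3.** Let $q=4$, and suppose that $\Omega_+$ and $\Omega_-$ are both nonempty. After replacing $F$ by $-F$ if necessary, there is a positive semidefinite form $Q$ such that (B) holds and $F\ge r^6Q/136$ on $\Omega_+$.

The proof is in Appendix A.2.

**Theorem 7.4.** For every nontrivial quartic classifier, every $0<t\le2$ and every integer $k\ge1$,
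$$\min_{\sigma=\pm1}\mathbb P_\mu(\sigma f>0,\ \Delta\ge t)\le\delta(\mathcal H_{4,\,6kn^2})+2R(f)+\frac C{kt^{12}}.$$

*Proof.* Take $r=t/4$. If one of $\Omega_\pm$ is empty, the left side is zero. Otherwise Lemma 7.3 applies to $\sigma F$ for some sign $\sigma$. Let $\pi$ be given by Lemma 4.4 for $\sigma F$ and $\theta=r^6/136$. Since the constants are tests, $\psi=\sigma\pi$ is a mixture. It satisfies
$$\operatorname{sign}(f)\,\psi\ge\mathbf 1[\sigma f>0,\ \Delta\ge t]-\epsilon.$$
Apply Lemma 4.2. ∎

In words, a quartic that fits $N\gg d^3$ random labels leaves almost all points of one class close to its boundary. The asymmetry in the running example is therefore forced.

## 8 Discussion and perspectives

For polynomial classifiers, limits on average robustness of the kind proposed by FFF extend to degree three and stop there. The counterexample in degree four shows that a large $\rho_{\rm adv}$ need not reflect any structure in the labels. Averaging within each class restores a limit for exactly one more degree.

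Theorem 2.1 settles the dependence on the dimension, and (3) settles the joint dependence on $d$ and $\rho$ for quadratics. We have not determined the optimal dependence on $\rho$ as $\rho\to0$ in the other new bounds. In particular, the exponent $1/6$ in Corollary 6.3 may be improvable to $1/2$. We also do not know the best constant that can replace $1/\sqrt6$.

## A Proofs

### A.1 Proof of Lemma 4.4

We group the monomials of $F_0$ by their middle indices. We then estimate each group by a random inner product, as in Alon, Matias and Szegedy (1999).

Work in an orthonormal eigenbasis $e_1,\dots,e_n$ of $Q$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $T$ be the symmetric $q$-linear form of $F_0$. For a nondecreasing tuple $J=(j_2,\dots,j_{q-1})$, write
$$b=j_{q-1},\qquad z_J=z_{j_2}\cdots z_{j_{q-1}},\qquad e_J=(e_{j_2},\dots,e_{j_{q-1}}).$$
Let $V_{\le b}$ and $V_{\ge b}$ be the spans of the basis vectors with index at most $b$ and at least $b$, respectively. We claim that
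$$q!\,|T(u,e_J,w)|\le q^{q-1}\|u\|\sqrt{\lambda_bQ(w)}\qquad(u\in V_{\le b},\ w\in V_{\ge b}).\tag{4}$$

Suppose first that $\lambda_b>0$, and normalize so that $\|u\|=1$ and $Q(w)=\lambda_b$. Each of the $q$ arguments $v_i$ of $T$ then has $\|v_i\|\le1$ and $Q(v_i)\le\lambda_b$. With independent uniform signs $\sigma_i$, polarization gives
$$q!\,|T(v_1,\dots,v_q)|=\Big|\mathbb E\,\sigma_1\cdots\sigma_qF_0\Big(\sum_i\sigma_iv_i\Big)\Big|\le q^{q-2}\,\mathbb E\,Q\Big(\sum_i\sigma_iv_i\Big)\le q^{q-1}\lambda_b.$$
If $\lambda_b=0$, apply this to $Q+s\|\cdot\|^2$ and let $s\to0$. This proves (4).

Expand $F_0(z)$ over sorted indices $j_1\le\dots\le j_q$. For fixed $J$, the multiplicity of a monomial depends only on whether $j_1=j_2$ and whether $j_q=j_{q-1}$. Thus $F_0$ is a sum, with at most four terms for each $J$, of expressions
$$c\,z_J\,T(u(z),e_J,w(z)).$$
Here $1\le c\le q!$, and $u(z)\in V_{\le b}$ and $w(z)\in V_{\ge b}$ are coordinate projections of $z$.

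For each term, draw an independent standard Gaussian vector $\xi\in V_{\le b}$, and replace the term by
$$c\,z_J\,\langle\xi,u(z)\rangle\,T(\xi,e_J,w(z)).$$
The resulting sum $\widehat F_0$ has mean $F_0$ and consists of at most $4n^{q-2}$ products of $q$ linear forms. Centered jointly Gaussian variables satisfy $\operatorname{Var}(XY)\le2\,\mathbb EX^2\,\mathbb EY^2$. Hence (4) gives
$$\operatorname{Var}\widehat F_0(z)\le8q^{2q-2}\|z\|^2Q(z)\sum_Jz_J^2\lambda_b\le8q^{2q-2}\|z\|^{2q-4}Q(z)^2.$$

Let $\overline F_0$ be the average of $k$ independent copies of $\widehat F_0$, and set
$$G=\overline F_0+F_1-\tfrac\theta2Q,\qquad\pi(x)=\mathbb P(G(\tilde x)>0).$$
The function $x\mapsto G(\tilde x)$ is a sum of at most $4kn^{q-2}+n^{q-2}+n\le6kn^{q-2}$ products of $q$ affine functions. So $2\pi-1=\mathbb E[-\operatorname{sign}(-G)]$ is a mixture of the required tests.

At $z=\tilde x$, the variable $G(z)$ has mean $F(z)-\theta Q(z)/2$ and variance at most $CQ(z)^2/k$. If $Q(z)>0$, both conclusions follow from Chebyshev's inequality. If $Q(z)=0$, they follow because $G(z)=F(z)$ almost surely. ∎

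### A.2 Proof of Lemma 7.3

Write $F(z)=T(z,z,z,z)$ with $T$ symmetric. Let $z_\pm$ minimize $|F|$ on $\Omega_\pm$. Changing the sign of $F$ if necessary, assume that $|F(z_-)|\le F(z_+)$. Averaging $F(z+v)$ and $F(z-v)$ gives
$$\pm\big(F(z)+6T(z,z,v,v)+F(v)\big)\ge0\qquad(z\in\Omega_\pm,\ \|v\|\le r).\tag{5}$$
Define the possibly indefinite forms
$$Q_\pm(v)=r^{-4}|F(z_\pm)|\,\|v\|^2\pm6r^{-2}\,T(z_\pm,z_\pm,v,v).$$
By (5) with $z=z_\pm$ and $\|v\|=r$, and by homogeneity,
$$-\|v\|^2Q_+(v)\le F(v)\le\|v\|^2Q_-(v)\qquad\text{for all }v.\tag{6}$$
Hence $Q=Q_++Q_-$ is positive semidefinite, and (B) holds with $F_1=-\|v\|^2Q_+$. Indeed, diagonalizing $Q_+$ writes $F_1$ as a sum of $n^2$ products of four linear forms.

It remains to bound $Q(z)$ for $z\in\Omega_+$. Apply (5) with $v=rz_-/\sqrt2$. Since $F(z_-)\le0$, we get $-6T(z,z,z_-,z_-)\le2r^{-2}F(z)$. As $|F(z_-)|\le F(z)$, it follows that
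$$Q_-(z)\le4r^{-4}F(z)\qquad(z\in\Omega_+).\tag{7}$$

Next write
$$F(z+sz_+)=a_0+4a_1s+6a_2s^2+4a_3s^3+a_4s^4,$$
so that $0\le a_4\le a_0=F(z)$ and $a_2=T(z_+,z_+,z,z)$. We claim that $3a_2\le65r^{-4}a_0$. We may assume that $a_2\ge0$.

For $s=\pm r/2$,
$$0\le F(z+sz_+)+F(z_++sz)=(a_0+a_4)(1+s^4)+4(a_1+a_3)(s+s^3)+12a_2s^2.$$
Since $r\le1/2$, this gives $4|a_1+a_3|\le4a_0/r+3a_2$. Therefore, for both signs,
$$F(z\pm z_+)\ge3a_2-4a_0/r.$$

By the parallelogram identity and (7), one of the two signs satisfies
$$Q_-(z\pm z_+)\le Q_-(z)+Q_-(z_+)\le8r^{-4}a_0.$$
For this sign, (6) and $\|z\pm z_+\|^2\le8$ give $F(z\pm z_+)\le64r^{-4}a_0$. Since $4/r\le r^{-4}$, the claim follows.

Finally, $Q(z)\le(2r^{-4}+130r^{-6}+4r^{-4})F(z)\le136r^{-6}F(z)$. ∎

### A.3 Proof of Theorem 7.2

Fix $\epsilon\in(0,1)$. Put $m=\lceil4q\epsilon^{-2}\ln d\rceil$ and $s=d-m(q+1)$. Let $U\subset\{0,1\}^s$ be the set of vectors with exactly $q$ ones. Then $|U|=\binom sq=(1-o(1))\,d^q/q!$.

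For independent uniformly random subsets $S_1,\dots,S_m$ of $\{1,\dots,s\}$, let $c_k(u)=(-1)^{\sum_{a\in S_k}u_a}$. If $u\ne u'$, the products $c_k(u)c_k(u')$ are independent uniform signs. By Hoeffding's inequality, their sum exceeds $\epsilon m$ with probability at most $d^{-2q}$. By a union bound, we can fix the subsets so that
$$\|c(u)-c(u')\|^2\ge2(1-\epsilon)m\qquad\text{for all distinct }u,u'\in U.$$

On $\mathbb R^d=\mathbb R^s\times\mathbb R^{m\times q}\times\mathbb R^m$, define the nonnegative quartic
$$\begin{aligned}P(u,b,c)={}&\sum_a(u_a^2-u_a)^2+\Big(\sum_au_a-q\Big)^2+\sum_{k,l}(b_{kl}^2-b_{kl})^2+\sum_k(c_k^2-1)^2\\&+\sum_k\Big(\sum_{a\in S_k}u_a-\frac{1-c_k}2-2\sum_lb_{kl}\Big)^2.\end{aligned}$$
Every zero of $P$ has $u\in U$ and $c=c(u)$. Conversely, each $u\in U$ extends to a zero $(u,b(u),c(u))$.

Define the invertible linear map
$$L(u,b,c)=\Big(\alpha u,\ \alpha b,\ \sqrt{(1-\epsilon)/m}\;c\Big),\qquad\alpha^2=\frac\epsilon{q(m+1)}.$$
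The dataset consists of the points $x_u=L(u,b(u),c(u))\in\mathcal B$. Every zero of $P\circ L^{-1}$ that comes from some $u'\ne u$ is at distance at least $\sqrt2(1-\epsilon)$ from $x_u$.

Given labels $y_u$, let
$$g(u,b,c)=\sum_{u'\in U}y_{u'}\prod_{a:\,u'_a=1}u_a.$$
This polynomial has degree $q$ and equals $y_u$ whenever $u\in U$. Lemma 7.1 therefore applies to $g\circ L^{-1}$ and $P\circ L^{-1}$, with any $r<\sqrt2(1-\epsilon)$. Take $\ell$ constant and equal to the label of the larger class. At least half of the points have $\Delta\ge r$, so $\rho_{\rm adv}\ge r/2$. This can be made arbitrarily close to $1/\sqrt2$.

For $q\ge5$, perform the construction in dimension $d-1$, and delete one point if necessary to make the size even. Scale it by $1/\sqrt3$, and rescale the two polynomials accordingly. Add a coordinate $x_0$, equal to $\sqrt{2/3}$ on half of the points and to $-\sqrt{2/3}$ on the others. Lemma 7.1 now applies with $\ell=\pm x_0$ and any $r<\sqrt{2/3}\,(1-\epsilon)$. The added term $\ell P$ has degree five.

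The proportions of the two classes that have $x_0>0$ have weighted average $1/2$. So one is at least $1/2$ and the other is at most $1/2$. For a suitable sign of $\ell$, at least half of each class therefore has $\Delta\ge r$. Thus $\rho_{\rm cls}\ge r/2$, which can be made arbitrarily close to $1/\sqrt6$. ∎

### A.4 Datasets of size $d^{q-1}$

**Lemma A.1.** Fix $q\ge3$ and $0<\rho<1/\sqrt2$. For some $c>0$ and all large $d$, there is a dataset of size at least $cd^{q-1}$ on which every labeling has a zero-risk classifier of degree $q$ with $\Delta\ge\rho$ at every point.

*Proof.* We use the polynomial of Bubeck, Li and Nagaraj (2021),
$$f(z)=\sum_{i=1}^Ny_i\langle x_i,z\rangle^q,$$
with independent uniform unit vectors $x_i$ and random labels. We separate small and large terms, as in Friedman, Kahn and Szemerédi (1989).

Let $t_0=\sqrt{1-\rho^2}>1/\sqrt2$. Every point of $B(x_j,\rho)$ is a positive multiple of a unit vector $z$ with $\langle x_j,z\rangle\ge t_0$. It suffices to show that $y_jf(z)>0$ for such $z$.

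Choose $0<s<1/(3q)$ so small that $t_1=t_0-s>1/2$, that $(1+s)^{q/2}+s\le2$, and that
$$t_1^q-(1+s-t_1^2)^{q/2}>(3q+1)s.$$
Fix an $s$-net of the sphere with at most $(3/s)^d$ points. Put $L=(\ln(3/s)+2)/s$ and $\alpha=1/(4L)$.

*Small terms.* For a unit vector $z$, write $w_i=\langle x_i,z\rangle$ and $S(z)=\sum_iy_iw_i^q\,\mathbf 1[|w_i|\le\alpha]$. The even moments of $\sqrt d\,w_i$ are at most those of a standard Gaussian. Using $\cosh a\le1+a^2e^{|a|}/2$, we obtain
$$\mathbb E\exp\big(Ld\,y_iw_i^q\,\mathbf 1[|w_i|\le\alpha]\big)\le1+\tfrac12L^2d^2\,\mathbb E\big(w_i^{2q}e^{dw_i^2/4}\big)\le1+C_qL^2d^{2-q},$$
where $C_q$ depends only on $q$. Take $N=\lfloor d^{q-1}/(C_qL^2)\rfloor$. Then $\mathbb P(|S(z)|>s)\le2e^{d-Lds}$. With probability at least $1-2e^{-d}$, we have $|S|\le s$ on the whole net.

*Large terms.* With probability tending to one, $|\langle x_i,x_j\rangle|\le d^{-1/4}$ for all $i\ne j$. For large $d$, every set of at most $\lceil2/\alpha^2\rceil$ of the points then has a Gram matrix of norm at most $1+s$. Hence, for every unit $z$, fewer than $\lceil2/\alpha^2\rceil$ indices have $|w_i|>\alpha$, and these indices satisfy $\sum w_i^2\le1+s$.

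On both events, $|f|\le2$ on the net. Let $M=\max_{\mathcal B}|f|$. Kellogg's inequality (1928) for homogeneous polynomials of degree $q$ states that $\|\nabla f\|\le qM$ on $\mathcal B$. Thus $M\le2+qMs$, so $M\le3$.

If $z$ is a unit vector with $\langle x_j,z\rangle\ge t_0$, its nearest net point has $w_j\ge t_1>\alpha$. Consequently,
$$y_jf(z)\ge t_1^q-(1+s-t_1^2)^{q/2}-s-3qs>0.$$

We can therefore fix the $x_i$ so that more than half of all labelings are fitted with $\Delta\ge\rho$ at every point. By the Sauer–Shelah lemma, a family of more than $2^{N-1}$ labelings shatters a subset of size at least $N/2$. This subset is the required dataset. ∎

### A.5 Proof of Theorem 2.1

*Upper bounds for $q\le3$.* Under random labels, all nontrivial zero-risk classifiers satisfy $\rho_{\rm adv}\le\Xi$ for a random variable $\Xi\ge0$ with the following expectation.

- For $q=1$, Theorem 5.2 of FFF gives $\Xi=\|\mathbb E_\mu(yx)\|+|\mathbb E_\mu y|$, so $\mathbb E\,\Xi\le2/\sqrt N$.
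- For $q=2$, our Theorem 5.2 and Lemma 4.3 give $\mathbb E\,\Xi\le C\sqrt{d/N}$.
- For $q=3$, Corollary 6.3 gives $\mathbb E\,\Xi\le C(d^2/N)^{1/6}$.

If $N\ge2$, at least half of the labelings are nonconstant. A dataset counted by $N_q^{\rm adv}$ therefore has $\mathbb E\,\Xi\ge\rho/2$. This gives $N_q^{\rm cls}\le N_q^{\rm adv}=O(d^{q-1})$.

*Upper bound on $N_4^{\rm cls}$.* For $N\ge8$, Chebyshev's inequality shows that both classes have mass at least $1/4$ with probability at least $1/2$. Consider such a labeling, and a zero-risk classifier with $\rho_{\rm cls}\ge\rho$. Since $\Delta\le2$, a proportion at least $\rho/4$ of each class has $\Delta\ge\rho/2$. The left side of Theorem 7.4 with $t=\rho/2$ is then at least $\rho/16$.

Take $k=\lceil C\rho^{-13}\rceil$ with $C$ large enough. Then $\delta(\mathcal H_{4,\,6kn^2})\ge\rho/32$ for each such labeling. Lemma 4.3 gives $N\le Cd^3/\rho^{15}$.

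*Lower bounds.* Two antipodal unit vectors suffice for $q=1$, and the points $e_1,\dots,e_d$ of Section 5.3 suffice for $q=2$. Lemma A.1 covers $q=3$ in both parts and $q=4$ in part (b). In these constructions every point is robust. Theorem 7.2 covers the remaining cases, where it matches the upper bound $\binom{d+q}q$.

*Part (c).* Under random labels, $|\mathbb E_\mu y|^2$ and $\|\mathbb E_\mu(yx)\|^2$ both have expectation at most $1/N$. As $N\to\infty$, the bound of Lemma 4.1 thus tends to $1/\sqrt2$ in probability, uniformly over dimensions and datasets. Once $N$ is large in terms of $\rho$, some nonconstant labeling has no zero-risk classifier with $\rho_{\rm adv}\ge\rho$. ∎
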